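# Prior mass alone controls Bayesian prediction at typical noise levels in multiresponse nonlinear regression with a Wishart prior

Claude

*Autonomous unpublished manuscript*

The posterior predictive density of a Gaussian multiresponse regression model is studied when the error precision has a Wishart prior, independent of an arbitrary prior on the regression function. Let $K_n$ be the cumulative Kullback–Leibler risk, which is bounded by a prior mass computation. For every sample size and design, the mean Fisher divergence between the true densities and the leave-one-out predictive densities, averaged over an interval of true noise levels, is $O((K_n+1)/n)$. For uniformly bounded regression functions, the same averaged bound holds for the loss of expected utility and for the squared error of the posterior mean. No entropy, testing, identifiability or smoothness condition is used, and the posterior is not tempered. For a single response and a random design, a bound of order $\sqrt{(K_n+1)/n}$ in squared Hellinger distance holds at every noise level, without boundedness. In that case prior support alone implies $L_1$ convergence of the predictive density. An example shows that the averaging cannot be removed from the fast rate. The proofs rest on the near superharmonicity of the Box–Draper marginal likelihood.

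**Keywords:** multiresponse nonlinear regression; expected utility; posterior predictive density; Wishart prior; prior mass; superharmonic functions

## 1. Introduction

A Bayesian regression model is commonly assessed by the expected logarithmic score of its posterior predictive density, estimated by cross-validation (CV) [1]. Rossi and Vila [2] developed this approach for multiresponse nonlinear models, neural networks among them. A central aim of their work was to show that the predictive density converges for a wide class of priors. Their argument approximates the posterior around a consistent estimate, and so is suited to regular models of fixed dimension. Large networks, infinite lists of models and nonparametric priors raise the general question: *if the prior gives enough mass to functions near the true one, does the predictive density have to be good?*

For the posterior itself the answer is negative. Strong consistency and contraction rates are obtained under testing or entropy conditions in addition to prior mass [3,4], and some such condition is needed [5,6]. For prediction, Barron [7] observed that prior mass bounds the *sum* of the risks over the sample sizes $0,\dots,n-1$; see also [8,9]. This controls an average of successive predictive densities, but not the one actually used, nor the leave-one-out densities entering CV. Grünwald and Kotłowski [10] posed the passage from cumulative to individual risk as an open problem.

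The general remedies known to us change the procedure. One may temper the likelihood [11–13], or use exponential weights at a high temperature [14], for which optimality with a random design was recently established [15]. Other predictors have been built for particular models [16]. Tempering has been used to analyse heavy-tailed priors, for which entropy conditions are hard to meet [17,18]. The second of these papers also treats an untempered posterior, through a noise prior depending on $n$ that plays the role of tempering.

This paper shows that the ordinary Wishart prior already does this work. We consider the product priors used by the hybrid sampler of [2, Eq. (26)], with no condition on the factor describing the regression function. Write $K_n$ for Barron's cumulative risk. The results are the following.

- For any number of responses and uniformly bounded regression functions, the exact predictive density has Kullback–Leibler risk $O((K_n+1)/n)$ at each sample size, on average over an interval of true noise levels (Theorem 4.5). This is the order previously guaranteed for averaged or tempered predictors. In Fisher divergence, boundedness is not needed (Theorem 4.2).
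- For one response and a random design, the squared Hellinger risk is $O(\sqrt{(K_n+1)/n})$ at every noise level, with no boundedness (Theorem 5.2). Prior support then suffices for consistency along the whole sequence of sample sizes.
- At a prescribed noise level the Kullback–Leibler risk can be of order $\sqrt{K_n/(n\log n)}$ (Theorem 6.1). The averaging is therefore necessary for the fast rate.

The method has several antecedents. Integrating out the precision gives the determinant kernel of Box and Draper [19]. Superharmonicity of marginal densities, and of related determinant kernels, is a classical tool for minimax shrinkage [20,21], and its link with predictive risk through the heat equation appears in [22]. Averaging over a noise parameter is used to prove concentration in Bayes-optimal inference, where the truth is drawn from the prior [23]. The observation made here is that the Wishart factor makes the marginal density nearly superharmonic for *every* prior on the regression function, with a constant free of $n$. This yields individual risk bounds at a fixed true function.

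Sections 2 and 3 set up the model and the criteria. Section 4 treats typical noise levels and Section 5 an arbitrary noise level. Section 6 examines three case studies. The longer proofs are collected in Appendix A.

## 2. Multiresponse modelling framework

The statistician uses the model

$$
y_i=f(x_i,\theta)+\varepsilon_i,\qquad \varepsilon_i\sim N_d(0,\Sigma)\ \text{independent},\qquad \Lambda=\Sigma^{-1},\qquad i=1,\dots,n. \tag{1}
$$

The covariate space and the parameter space $\Theta$ are arbitrary measurable spaces, and $f$ is jointly measurable. In particular $\Theta$ may be a function space or a union of competing models. We take $n\ge4$, write $Z_n$ for the data, and write $Z_{n-1}[i]$ for the data without the $i$th point.

Assumptions $H_1$ and $H_2$ are in force throughout. The other two are invoked when needed.

$H_1$ Under the prior, $\theta$ and $\Lambda$ are independent. The law $\pi$ of $\theta$ is any probability measure, and $\Lambda$ has density proportional to $|\Lambda|^{(\nu-d-1)/2}e^{-\operatorname{tr}\Lambda/2}$, with $\nu>d-1$.

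$H_2$ Given the design, the responses are independent, with $y_i\sim N_d(f_0(x_i),\Sigma_t)$. Here $\Sigma_t=\Sigma_0+tI_d$, $t\ge0$, and $\kappa^{-1}I_d\preceq\Sigma_0\preceq\kappa I_d$. The measurable function $f_0$ need not belong to the model.

$H_3$ $\|f(x,\theta)\|\le b$ and $\|f_0(x)\|\le b$ for all $x$ and $\theta$.

$H_4$ The $x_i$ are i.i.d. with an arbitrary law $P_X$.

A Wishart prior with another scale matrix reduces to $H_1$ by a linear change of the responses. The parameter $t$ only indexes the true noise level and is unknown to the statistician. Without $H_4$ the design is fixed and arbitrary.

Other notations:

- $E_t$ is the expectation under $H_2$, including the design under $H_4$.
- $p_{t,i}$ is the true density of $y_i$ given $x_i$.
- $\Pi_i$ is the posterior given $Z_{n-1}[i]$. The predictive density at $x_i$ is $q_i(y)=p(y|x_i,Z_{n-1}[i])$, and $\bar f_i=\int f(x_i,\theta)\,d\Pi_i$.
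- For densities $p$ and $q$,

$$
\mathcal K(p,q)=\int p\log\frac pq,\qquad \mathcal I(p,q)=\int p\,\Big\|\nabla\log\frac qp\Big\|^2,\qquad H^2(p,q)=\int(\sqrt p-\sqrt q)^2 .
$$

- $C$ and $c$ are positive constants that depend only on $d,\nu,\kappa$, and on $b$ under $H_3$. They never depend on $n$, $\pi$, $f_0$ or the design.

We use three standard facts [24]. The first is the Gaussian Poincaré inequality $\operatorname{Var}_p g\le\lambda_{\max}(\Sigma)\int p\|\nabla g\|^2$ for $p=N_d(\mu,\Sigma)$. The second is the entropy inequality $E_PG\le\mathcal K(P,Q)+\log E_Qe^G$. The third consists of the Hoeffding and Bernstein inequalities.

## 3. Expected utility and cumulative risk

Under $H_4$, the expected utility of the model and its CV approximation [1,2] are

$$
U_n=E_{x,y}\log p(y|x,Z_n),\qquad \hat U_n=\frac1n\sum_{i=1}^n\log q_i(y_i),
$$

where $(x,y)$ is a new observation from the true law. The largest attainable utility is $U^*=-\frac12\log|2\pi e\Sigma_t|$. The difference $U^*-U_n$ is the Kullback–Leibler loss of the predictive density.

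Let $Y$ be the $n\times d$ matrix of responses, and $R_\theta$ the matrix of residuals $y_i-f(x_i,\theta)$. Integrating out $\Lambda$ gives the marginal density

$$
m(Y)=c_n\int|I_d+R_\theta'R_\theta|^{-(n+\nu)/2}\,\pi(d\theta), \tag{2}
$$

with $c_n$ a normalizing constant. Let $p_t=\prod_ip_{t,i}$, and define the cumulative risk

$$
K_n(t)=E_t\log\frac{p_t(Y)}{m(Y)},\qquad K_n=K_n(0).
$$

Under $H_4$ the chain rule gives $K_n(t)=\sum_{k<n}E_t(U^*-U_k)$, which is Barron's identity [7].

The following bound is standard. In it, $\|\cdot\|_2$ is the $L_2$ norm for the empirical design measure, or for $P_X$ under $H_4$.

**LEMMA 3.1** *For every $\epsilon>0$,*

$$
K_n\le\frac\kappa2n\epsilon^2-\log\pi\{\|f(\cdot,\theta)-f_0\|_2\le\epsilon\}+\frac{d(d+1)}2\log n+C .
$$

*Proof* The set $\{\Sigma_0\preceq\Sigma\preceq(1+1/n)\Sigma_0\}$ has prior mass at least $cn^{-d(d+1)/2}$. On this set the likelihood at $(\theta,\Sigma)$ is at least $e^{-d/2}$ times the likelihood $p_{\theta,\Sigma_0}$ at $(\theta,\Sigma_0)$. Hence

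$$
m(Y)\ge c\,n^{-d(d+1)/2}\int p_{\theta,\Sigma_0}(Y)\,\pi(d\theta). \tag{3}
$$

Restrict the integral to the ball of radius $\epsilon$ and apply Jensen's inequality. ∎

## 4. Predictive densities at typical noise levels

### 4.1. *An inequality for the marginal density*

Let $\Delta$ be the Laplacian in the $nd$ entries of $Y$, and put $\gamma=d(\nu+d+1)^2/4$.

**LEMMA 4.1** *For each $n$, the function $\log m$ is twice continuously differentiable, with bounded first and second derivatives. Moreover*

$$
\Delta m\le\gamma\,m . \tag{4}
$$

The constant in (4) depends neither on $n$ nor on $\pi$. The reason is that the heat flow acts on $m$ by translating the prior on $\Sigma$, and the inverse Wishart density cannot decrease faster than a fixed exponential along such a translation.

**THEOREM 4.2** *For every fixed design and every $t\ge0$,*

$$
\sum_{i=1}^nE_t\,\mathcal I(p_{t,i},q_i)\le\gamma-2K_n'(t). \tag{5}
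$$

*Consequently, for a fixed design or under $H_4$, and for every $T>0$, we have $K_n(T)\le K_n+\gamma T/2$ and*

$$
\frac1T\int_0^T\frac1n\sum_{i=1}^nE_t\,\mathcal I(p_{t,i},q_i)\,dt\le\frac{\gamma+2K_n/T}{n}. \tag{6}
$$

*Proof* Put $h=\log(m/p_t)$. By Lemma 4.1, $h$ has a bounded Hessian, which justifies the differentiation and the integrations by parts below. Since $\partial_tp_t=\frac12\Delta p_t$,

$$
K_n'(t)=-\frac12\int h\,\Delta p_t=-\frac12E_t\Delta h .
$$

From $m=p_te^h$ we get

$$
\frac{\Delta m}m=\frac{\Delta p_t}{p_t}+2\nabla\log p_t\cdot\nabla h+\Delta h+\|\nabla h\|^2 .
$$

The first term has mean zero, and the second has mean $-2E_t\Delta h$. Therefore

$$
E_t\|\nabla h\|^2+2K_n'(t)=E_t\frac{\Delta m}m\le\gamma .
$$

As a function of $y_i$ alone, $m$ is proportional to $q_i$. The gradient of $h$ in $y_i$ is thus $\nabla\log(q_i/p_{t,i})(y_i)$. This gives $E_t\|\nabla h\|^2=\sum_iE_t\,\mathcal I(p_{t,i},q_i)$, which proves (5).

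Integrate (5) in $t$, and use the nonnegativity of its left side and of $K_n(T)$. Under $H_4$, integrate the resulting inequalities over the design. ∎

### 4.2. *Application to the expected utility*

A small Fisher divergence does not by itself imply a small Kullback–Leibler divergence. A density can hide mass in narrow spikes or in distant tails. Under $H_3$, such mass can only come from extreme covariances, which the data exclude.

For $A>1$, let $\mathcal G=\{\Sigma:A^{-1}I_d\preceq\Sigma\preceq AI_d\}$ and

$$
\Omega(\Sigma)=\mathbf 1\{\Sigma\notin\mathcal G\}\,\big[1+\lambda_{\max}(\Lambda)+\log(1+\lambda_{\max}(\Sigma))\big].
$$

**PROPOSITION 4.3** *Under $H_3$ there is $A=A(d,\nu,\kappa,b)$ such that, for all $i$ and all $t\in[0,1]$,*

$$
E_t\int\Omega\,d\Pi_i\le C\,\frac{K_n(t)+1}n .
$$

**PROPOSITION 4.4** *Fix this value of $A$. Let $p=N_d(\mu_0,\Sigma_t)$ with $\|\mu_0\|\le b$ and $t\in[0,1]$. Let $q=\int N_d(\mu,\Sigma)\,d\Pi$ be a continuously differentiable mixture whose means satisfy $\|\mu\|\le b$. Then*

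$$
\mathcal K(p,q)+\Big\|\int\mu\,d\Pi-\mu_0\Big\|^2\le C\Big(\mathcal I(p,q)+\int\Omega\,d\Pi\Big).
$$

These two propositions give the main result.

**THEOREM 4.5** *Under $H_3$, for every prior $\pi$, every $n\ge4$, and a fixed or i.i.d. design,*

$$
\int_0^1\frac1n\sum_{i=1}^nE_t\Big[\mathcal K(p_{t,i},q_i)+\|\bar f_i-f_0(x_i)\|^2\Big]dt\le C\,\frac{K_n+1}n. \tag{7}
$$

*Proof* Apply Proposition 4.4 to each $q_i$. Bound the Fisher terms by (6) with $T=1$. Bound the remaining terms by Proposition 4.3 and $K_n(t)\le K_n+\gamma/2$. ∎

By Markov's inequality, the integrand in (7) is at most $C(K_n+1)/(\eta n)$ outside a set of values of $t$ of measure $\eta$. This exceptional set may depend on $n$, $\pi$, $f_0$ and the design.

**COROLLARY 4.6** *Assume $H_3$ and $H_4$. Suppose that $\pi\{\|f(\cdot,\theta)-f_0\|_2\le\epsilon_n\}\ge e^{-n\epsilon_n^2}$, with $(\log n)/n\le\epsilon_n^2\le1$. Then*

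$$
\int_0^1E_t(U^*-U_n)\,dt\le C\epsilon_n^2,\qquad \int_0^1E_t|\hat U_n-U_n|\,dt\le C\epsilon_n .
$$

*Proof* Lemma 3.1 gives $K_n\le K_{n+1}\le Cn\epsilon_n^2$. By exchangeability, the first bound follows from (7) with $n+1$ observations.

Let $\hat U^*=n^{-1}\sum_i\log p_{t,i}(y_i)$, so that $E_t|\hat U^*-U^*|\le Cn^{-1/2}$. Given the design and the other observations, $\log(q_i/p_{t,i})(y_i)$ has mean $-\mathcal K(p_{t,i},q_i)$. By the Poincaré inequality its variance is at most $C\,\mathcal I(p_{t,i},q_i)$. Hence (6) and (7) give $\int_0^1E_t|\hat U_n-\hat U^*|\,dt\le C\epsilon_n$. The triangle inequality and the first bound complete the proof. ∎

## 5. Predictive densities at every noise level, for a single response

At a fixed noise level, the derivative in (5) has to be controlled directly. For $d=1$ this can be done without $H_3$, although both the regression functions and the precision are then unbounded.

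Let $\varphi$ be the standard normal density. For a positive $C^1$ density $q=\varphi e^h$ on the line with $\mathcal I(\varphi,q)<\infty$, put

$$
J(q)=\int\varphi\,(h'^2-yh')\,dy .
$$

When $h''$ is bounded, integration by parts gives $J(q)=\int\varphi\,q''/q$. Lemma 4.1 therefore bounds $J$ on average. A variance inflation can make $J$ negative, but the next inequality shows that the second moment of $q$ always pays for this.

**PROPOSITION 5.1** *There is an absolute constant $c>0$ such that every such density with a finite second moment satisfies*

$$
J(q)+\int y^2q(y)\,dy-1\ \ge\ c\,\big[\mathcal I(\varphi,q)+H^2(\varphi,q)\big].
$$

**THEOREM 5.2** *Let $d=1$ and assume $H_4$. For every prior $\pi$ and every $\Sigma_0$,*

$$
E_0\big[\mathcal I(p_{0,n},q_n)+H^2(p_{0,n},q_n)\big]\le C\sqrt{\frac{K_n+1}n}. \tag{8}
$$

*If $H_3$ also holds, the same bound holds for $E_0\mathcal K(p_{0,n},q_n)=E_0(U^*-U_{n-1})$.*

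*Proof* Put $z_i=(y_i-f_0(x_i))/\sqrt{\Sigma_0}$, and let $q$ be the predictive density of $z_n$ given $x_n$ and $Z_{n-1}$. By exchangeability and (4),

$$
E_0J(q)=\frac{\Sigma_0}n\,E_0\frac{\Delta m}m\le\frac{\kappa\gamma}n. \tag{9}
$$

Write $q=\varphi e^h$ and $r=\int\varphi\,yh'$. Then $r^2\le\mathcal I(\varphi,q)$ and $J(q)=\mathcal I(\varphi,q)-r$. It follows that

$$
\mathcal I(\varphi,q)\le2J(q)+1,\qquad |r|\le\tfrac12+\sqrt{J(q)+\tfrac14}\le\tfrac12J(q)+\tfrac98. \tag{10}
$$

So the left side of (8) is bounded by a constant, and we may suppose that $\lambda=\sqrt{(K_n+1)/n}\le1/4$.

*A bound on the spread of $q$.* Let $M=\int e^{-\lambda y^2}q(y)\,dy$ and $v=(1-M)/\lambda$. Let $M_{\theta,\Sigma}$ be the mean of $e^{-\lambda z^2}$ when $x\sim P_X$ and $y$ follows model (1).

Consider two laws for $(Z_{n-1},\theta,\Sigma)$. Under $P$, the data follow the true law and the parameters are drawn from the posterior. Under $Q$, the parameters are drawn from the prior and the data from the model. Then $\mathcal K(P,Q)=K_{n-1}\le K_n$. The variable

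$$
G=-\lambda\sum_{i<n}z_i^2-(n-1)\log M_{\theta,\Sigma}
$$

satisfies $E_Qe^G=1$. The entropy inequality gives $E_P(-\log M_{\theta,\Sigma})\le\lambda+K_n/(n-1)$. Since $x_n$ is independent of $Z_{n-1}$, we have $E_0M=E_PM_{\theta,\Sigma}$. Using $1-s\le-\log s$,

$$
E_0v\le1+\frac{K_n}{\lambda(n-1)}\le1+2\lambda. \tag{11}
$$

*A damped density.* Put $\tilde q=qe^{-\lambda y^2}/M$. By (10),

$$
J(\tilde q)=J(q)-4\lambda r+4\lambda^2+2\lambda\le(1+2\lambda)J(q)+8\lambda. \tag{12}
$$

Moreover $\mathcal I(\varphi,q)\le2\mathcal I(\varphi,\tilde q)+8\lambda^2$, and $H^2(q,\tilde q)\le2(1-\sqrt M)\le2\lambda v$. Convexity of $\log M$ as a function of $\lambda$ gives $\int y^2\tilde q\le-\lambda^{-1}\log M$.

If $v\le2$, the last quantity is at most $v+4\lambda$, and we apply Proposition 5.1 to $\tilde q$. If $v>2$, the first inequality of (10), applied to $\tilde q$, gives $J(\tilde q)+v-1\ge(\mathcal I(\varphi,\tilde q)+1)/2$, while $H^2\le2$. In both cases

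$$
\mathcal I(\varphi,q)+H^2(\varphi,q)\le C\big[J(\tilde q)+v-1+C\lambda\big].
$$

Taking expectations and using (9), (11) and (12) proves (8).

Under $H_3$, Lemma 3.1 gives $K_n\le Cn$. The last assertion then follows from Propositions 4.3 and 4.4. ∎

**COROLLARY 5.3** *Let $d=1$ and assume $H_4$. If a fixed prior $\pi$ gives positive mass to every $L_2(P_X)$ neighbourhood of $f_0$, then for every $\Sigma_0>0$,*

$$
\lim_{n\to\infty}E_0\iint\big|p(y|x,Z_n)-N(y|f_0(x),\Sigma_0)\big|\,dy\,P_X(dx)=0 .
$$

*Proof* Lemma 3.1 gives $K_n=o(n)$, and the $L_1$ distance is at most $2H$. ∎

## 6. Three case studies

### 6.1. *An unrestricted list of neural models*

Assume $H_3$ and $H_4$. Let $\pi=\sum_j\omega_j\pi_j$ be a prior over countably many architectures, with outputs bounded by $b$. Suppose that $\pi_j$ gives mass at least $n^{-\lambda_j}$ to the $L_2$ ball of radius $n^{-1/2}$ around some function $f_j^*$. For a fixed architecture that is Lipschitz in its $s_j$ weights, with a positive continuous prior density, $\lambda_j=s_j/2+o(1)$ is possible.

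By Lemma 3.1 and Theorem 4.5, the model-averaged predictive density satisfies

$$
\int_0^1E_t(U^*-U_n)\,dt\le C\inf_j\Big\{\|f_j^*-f_0\|_2^2+\frac{(\lambda_j+1)\log n+\log(1/\omega_j)}n\Big\}.
$$

Nothing is required of the other architectures beyond the output bound. They may be arbitrarily large or singular, their priors may have heavy tails, and the $\omega_j$ may decrease arbitrarily slowly.

### 6.2. *A posterior that contracts only logarithmically*

Theorem 4.5 cannot be deduced from posterior contraction. Take $d=1$, $P_X$ uniform on $[0,1]$, $f_0=0$ and $\Sigma_0=1$. Divide $[0,1]$ into $n^4$ equal cells and put $\rho^2=1/(10\log n)$. Let $\pi$ give the cells independent values with law $N(0,\rho^2)$ conditioned on $[-1,1]$. Unobserved cells keep their prior law, so a posterior draw has expected squared distance of order $1/\log n$ from $f_0$.

Nevertheless $K_n=O(\log n)$. To see this, use (3) with the variance $1-\rho^2$ in place of $\Sigma_0$. If the design points lie in distinct cells, the resulting mixture is a product of densities, each at least $\varphi(y)P(|\xi|\le1\,|\,y)$, where $\xi|y\sim N(\rho^2y,\rho^2(1-\rho^2))$. This probability is $1-O(n^{-2})$ for $|y|\le1/(4\rho^2)$. The remaining values of $y$ have probability smaller than any power of $n$, and there the logarithmic loss is $O(1+y^2)$. A repeated cell occurs with probability $O(n^{-2})$ and costs $O(n)$.

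Thus (7) is $O((\log n)/n)$ in this example, although posterior draws are at squared distance of order $1/\log n$.

### 6.3. *An unfavourable noise level*

**THEOREM 6.1** *Let $d=1$, $P_X$ be uniform on $[0,1]$, $f_0=0$ and $\Sigma_0=1$. There are constants $c,C>0$ with the following property. For all large $N$ and all $L$ with $C\log N\le L\le N/(C\log N)$, there exist a prior $\pi$, supported on finitely many functions bounded by $1$ and including $f_0$, and an integer $n\in[N,2N)$, such that*

$$
K_{2N}\le2L\qquad\text{and}\qquad E_0(U^*-U_n)\ge c\sqrt{\frac L{N\log N}}.
$$

For $L$ of order $\log N$, the risk at $t=0$ is at least of order $N^{-1/2}$, whereas its average over $t\in[0,1]$ is $O((\log N)/N)$. The integral in Theorem 4.5 therefore cannot be dropped. The Kullback–Leibler bound of Theorem 5.2 is sharp up to a factor $\sqrt{\log n}$.

## 7. Conclusion

With an independent Wishart prior on the precision and bounded regression functions, the expected utility of a multiresponse model is controlled by the prior mass near the true function. At typical noise levels, the exact predictive density attains the rate that this mass suggests, and CV estimates its utility consistently when the rate tends to zero. For a single response and a random design, prior support gives $L_1$ convergence at every noise level, with no further condition.

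The results have three limits. The errors are assumed Gaussian and homoscedastic. The analogue of Corollary 5.3 for several responses and unbounded functions is not proved here. Finally, the bounds become small only for a model, or a model average, that can approximate $f_0$. They do not show that CV correctly ranks models which all stay far from it.

## References

[1] J.M. Bernardo and A.F.M. Smith, *Bayesian Theory*, Wiley, Chichester, 1994.

[2] V. Rossi and J.P. Vila, *Bayesian selection of multiresponse nonlinear regression model*, Statistics 42 (2008), pp. 291–311.

[3] L. Schwartz, *On Bayes procedures*, Z. Wahrsch. Verw. Gebiete 4 (1965), pp. 10–26.

[4] S. Ghosal, J.K. Ghosh, and A.W. van der Vaart, *Convergence rates of posterior distributions*, Ann. Statist. 28 (2000), pp. 500–531.

[5] A. Barron, M.J. Schervish, and L. Wasserman, *The consistency of posterior distributions in nonparametric problems*, Ann. Statist. 27 (1999), pp. 536–561.

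[6] N. Bariletto and S.G. Walker, *On a necessary condition for posterior inconsistency*, arXiv:2510.18126, 2025.

[7] A.R. Barron, *Are Bayes rules consistent in information?*, in *Open Problems in Communication and Computation*, T.M. Cover and B. Gopinath, eds., Springer, New York, 1987, pp. 85–91.

[8] S. Walker, *New approaches to Bayesian consistency*, Ann. Statist. 32 (2004), pp. 2028–2043.

[9] R. Martin and L. Hong, *On convergence rates of Bayesian predictive densities and posterior distributions*, arXiv:1210.0103, 2012.

[10] P.D. Grünwald and W. Kotłowski, *Bounds on individual risk for log-loss predictors*, Proc. Mach. Learn. Res. 19 (2011), pp. 813–816.

[11] S. Walker and N.L. Hjort, *On Bayesian consistency*, J. R. Statist. Soc. B 63 (2001), pp. 811–821.

[12] T. Zhang, *From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation*, Ann. Statist. 34 (2006), pp. 2180–2210.

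[13] A. Bhattacharya, D. Pati, and Y. Yang, *Bayesian fractional posteriors*, Ann. Statist. 47 (2019), pp. 39–66.

[14] G. Leung and A.R. Barron, *Information theory and mixing least-squares regressions*, IEEE Trans. Inform. Theory 52 (2006), pp. 3396–3410.

[15] M.M. Høgsgaard, P. Rebeschini, and T. Wegel, *Aggregation with exponential weights is optimal in expectation*, arXiv:2607.02247, 2026.

[16] J. Mourtada and S. Gaïffas, *An improper estimator with optimal excess risk in misspecified density estimation and logistic regression*, J. Mach. Learn. Res. 23 (2022).

[17] S. Agapiou and I. Castillo, *Heavy-tailed Bayesian nonparametric adaptation*, Ann. Statist. 52 (2024), pp. 1433–1459.

[18] I. Castillo and P. Egels, *Posterior and variational inference for deep neural networks with heavy-tailed weights*, J. Mach. Learn. Res. 26 (2025).

[19] G.E.P. Box and N.R. Draper, *The Bayesian estimation of common parameters from several responses*, Biometrika 52 (1965), pp. 355–365.

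[20] C. Stein, *Estimation of the mean of a multivariate normal distribution*, Ann. Statist. 9 (1981), pp. 1135–1151.

[21] T. Matsuda and F. Komaki, *Singular value shrinkage priors for Bayesian prediction*, Biometrika 102 (2015), pp. 843–854.

[22] E.I. George, F. Liang, and X. Xu, *Improved minimax predictive densities under Kullback–Leibler loss*, Ann. Statist. 34 (2006), pp. 78–91.

[23] J. Barbier, *Overlap matrix concentration in optimal Bayesian inference*, arXiv:1904.02808, 2019.

[24] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[25] T.S. Han and S. Verdú, *Approximation theory of output statistics*, IEEE Trans. Inform. Theory 39 (1993), pp. 752–772.

## Appendix A: Proofs

Throughout, $\psi(s)=e^s-1-s\ge0$.

### A.1 *Proof of Lemma 4.1*

Let $k(R)=|I_d+R'R|^{-(n+\nu)/2}$ and $G=(I_d+R'R)^{-1}$. Then $\nabla\log k=-(n+\nu)RG$, and

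$$
d(RG)=(dR)G-RG(dR)'RG-RGR'(dR)G .
$$

The matrices $G$, $RG$ and $RGR'$ have operator norm at most one. So the first two derivatives of $k$ are bounded by a multiple of $k$, uniformly in $R$. We may therefore differentiate under the integral in (2), and the first assertion follows.

Using $GR'R=I_d-G$, we find

$$
\|RG\|_F^2=\operatorname{tr}G-\operatorname{tr}G^2,\qquad \operatorname{div}(RG)=(n-d-1)\operatorname{tr}G+\operatorname{tr}G^2+(\operatorname{tr}G)^2 .
$$

Consequently

$$
\frac{\Delta k}k=(n+\nu)\big[(\nu+d+1)\operatorname{tr}G-(n+\nu+1)\operatorname{tr}G^2-(\operatorname{tr}G)^2\big].
$$

If $l_1,\dots,l_d$ are the eigenvalues of $(n+\nu)G$, the right side is at most $\sum_j[(\nu+d+1)l_j-l_j^2]\le\gamma$. Integration against $\pi$ gives (4). ∎

### A.2 *Proof of Proposition 4.3*

The bound is linear in $K_n(t)$, so we may fix the design. Put $n'=n-1$. Sums and counts below run over $j\ne i$. Let $\mathcal T$ be the event

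$$
\sum_j\|y_j\|^2\le C_0n'\quad\text{and}\quad\#\{j:|v'y_j|>b+1\}\ge\eta n'\ \text{ for every unit vector }v .
$$

*(i) Under the true law.* For $C_0$ large, the first condition fails with probability at most $e^{-cn}$. Choose $\eta>0$ such that $P(|v'y_j|>b+2)\ge3\eta$ for all $v$, $j$ and $t\in[0,1]$. Take a finite $\delta$-net of the sphere, with $\delta^2=\eta/C_0$.

By Hoeffding's inequality, outside an event of probability $Ce^{-cn}$, each net vector has at least $2\eta n'$ indices with $|v'y_j|>b+2$. Under the first condition, at most $\eta n'$ indices have $\|y_j\|>1/\delta$. Together these facts give the second condition for every $v$. Hence $P(\mathcal T^c)\le Ce^{-cn}$.

*(ii) Under the model.* Let $\lambda=\lambda_{\max}(\Lambda)$ and $\mu=\lambda_{\max}(\Sigma)$. Along the leading eigenvector of $\Lambda$, $H_3$ gives $P_{\theta,\Sigma}(|v'y_j|>b+1)\le2e^{-\lambda/2}$. Along the leading eigenvector of $\Sigma$, we have $E_{\theta,\Sigma}e^{-(v'y_j)^2}\le(1+2\mu)^{-1/2}$. Thus, for $A$ large,

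$$
\begin{aligned}
\lambda>A&\ \Longrightarrow\ P_{\theta,\Sigma}(\mathcal T)\le2^{n'}(2e^{-\lambda/2})^{\eta n'}\le e^{-\eta\lambda n'/4},\\
\mu>A&\ \Longrightarrow\ P_{\theta,\Sigma}(\mathcal T)\le e^{C_0n'}(1+2\mu)^{-n'/2}\le(1+\mu)^{-n'/4}.
\end{aligned}
$$

It follows that $P_{\theta,\Sigma}(\mathcal T)\le e^{-cn\Omega(\Sigma)}$ for all $(\theta,\Sigma)$.

*(iii) Change of measure.* Let $P$ be the true law of $Z_{n-1}[i]$, followed by a posterior draw of the parameters. Let $Q$ be the joint law under the prior and the model. Then $\mathcal K(P,Q)\le K_n(t)$, and (ii) gives $E_Q\exp(cn\Omega\mathbf 1_{\mathcal T})\le2$. By the entropy inequality,

$$
E_P(\Omega\mathbf 1_{\mathcal T})\le\frac{K_n(t)+\log2}{cn}.
$$

Given $\theta$, the posterior means of $\Lambda$ and $\Sigma$ are $(n'+\nu)(I_d+R'R)^{-1}$ and $(I_d+R'R)/(n'+\nu-d-1)$, where $R$ has the $n'$ retained rows. The last denominator exceeds one. Therefore

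$$
\int\Omega\,d\Pi_i\le Cn+\log\Big(C+Cn+2\sum_j\|y_j\|^2\Big).
$$

By (i) and the Cauchy–Schwarz inequality, the contribution of $\mathcal T^c$ is at most $C/n$. ∎

### A.3 *Proof of Proposition 4.4*

Write $\mathcal K=\mathcal K(p,q)$, $\mathcal I=\mathcal I(p,q)$ and $W=\int\Omega\,d\Pi$, and suppose that $\mathcal I$ and $W$ are finite. By convexity and the formula for the divergence between two Gaussian densities,

$$
\mathcal K\le C(1+W). \tag{A1}
$$

Put $a=e^{-\mathcal K}\le1$ and $g=\log(q/(ap))$. Then $\int pg=0$, and $\int pg^2\le C\mathcal I$ by the Poincaré inequality. Also $1-a=a\int p\,\psi(g)$.

We have $\psi(s)\le s^2/2$ for $s\le0$, and $\psi(s)\le2(e^{s/2}-1)^2$ for $s\ge0$. With $\chi=(1-e^{-g/2})_+\in[0,1]$, this gives

$$
1-a\le C\mathcal I+2\int q\chi^2. \tag{A2}
$$

Let $q^\circ$ be the part of the mixture with $\Sigma\in\mathcal G$. The rest has mass at most $W$, so $\int q\chi^2\le W+\int q^\circ\chi^2$.

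Consider one component $k=N_d(\mu,\Sigma)$ with $\Sigma\in\mathcal G$, and put $z=\Sigma^{-1/2}(y-\mu)$. Integration by parts and Young's inequality give

$$
\int k(\|z\|^2-d)\chi^2=2\int k\chi\,z\cdot\nabla_z\chi\le\frac12\int k\|z\|^2\chi^2+2A\int k\|\nabla\chi\|^2 .
$$

Outside the ball $B=\{\|y\|\le b+\sqrt{A(2d+1)}\}$ we have $\|z\|^2\ge2d+1$. Hence

$$
\int k\chi^2\le4A\int k\|\nabla\chi\|^2+(2d+1)\int_Bk\chi^2 .
$$

Integrate this inequality over the components of $q^\circ$. The gradient term is controlled by $q^\circ\|\nabla\chi\|^2\le\frac14qe^{-g}\|\nabla g\|^2\le\frac14p\|\nabla g\|^2$. On $B$ we have $q^\circ\le Cp$ and $\chi^2\le g^2/4$. Thus $\int q^\circ\chi^2\le C\mathcal I$, and (A2) yields

$$
1-e^{-\mathcal K}\le C(\mathcal I+W).
$$

If $W\le1$, then (A1) bounds $\mathcal K$, so that $\mathcal K\le C(1-e^{-\mathcal K})$. If $W>1$, then (A1) gives $\mathcal K\le CW$. The bound on $\mathcal K$ follows in both cases.

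For the mean, $\int\mu\,d\Pi-\mu_0$ differs from $\int(y-\mu_0)(q^\circ-p)\,dy$ by at most $2b\min(W,1)$ in norm. Both $q^\circ$ and $p$ have bounded second moments. By the Cauchy–Schwarz inequality, the squared norm of the last integral is at most

$$
C\int(\sqrt{q^\circ}-\sqrt p)^2\le C\big(H^2(p,q)+W\big)\le C(\mathcal K+W).\qquad ∎
$$

### A.4 *Proof of Proposition 5.1*

In this proof $E$ denotes integration against $\varphi$, and $\Phi$ is the normal distribution function. Put $\mathcal I=Eh'^2$ and $g=h-Eh$. Since $Eyh'=E(y^2-1)h$, the left side of the proposition equals

$$
D=\mathcal I+E(y^2-1)\psi(h).
$$

Since $Ee^h=1$, we may define $\tau=E(e^h-1)_+=E(1-e^h)_+<1$.

We shall need a pointwise bound. From $g(y)=\int_{-\infty}^y\Phi h'-\int_y^\infty(1-\Phi)h'$ we obtain

$$
g(y)^2\le\Gamma(y)\,\mathcal I,\qquad \Gamma(y)=\int_{-\infty}^y\frac{\Phi^2}\varphi+\int_y^\infty\frac{(1-\Phi)^2}\varphi. \tag{A3}
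$$

Mills' ratio is at most $\sqrt{\pi/2}$ on $[0,\infty)$, so $\Gamma(0)\le2\sqrt{\pi/2}\,\varphi(0)=1$. The function $\Gamma$ is even, and $\Gamma'=(2\Phi-1)/\varphi\le2\sqrt e\,y$ on $[0,1]$. Hence $\Gamma(y)\le1+2y^2$ on $[-1,1]$.

We first prove that

$$
D\ge\mathcal I/50. \tag{A4}
$$

Let $a=\sqrt{1.4}$. There are two cases.

*(i) Suppose that $h(y_0)\ge0$ for some $|y_0|\le a$.* Let

$$
N_\pm=E\big[(1-y^2)_+\,\psi(h)\,\mathbf 1\{\pm h>0\}\big],
$$

so that $D\ge\mathcal I-N_+-N_-$.

For $s\ge0$ we have $\psi(s)\le\frac s2(e^s-1)$. Thus $N_+\le\frac\tau2\sup_{|y|\le1}(1-y^2)h_+(y)$. Now $\tau\le Eh_-$, and $h_+(y)h_-(y')\le(h(y)-h(y'))^2/4$ for all $y,y'$. Averaging over $y'$, and using (A3) and the Poincaré inequality,

$$
\tau h_+(y)\le\tfrac14\big(g(y)^2+Eg^2\big)\le\tfrac12(1+y^2)\,\mathcal I\qquad(|y|\le1).
$$

Consequently $N_+\le\mathcal I/4$.

Put $\Psi(y)=\int_0^y1/\varphi$. The Cauchy–Schwarz inequality gives $h_-(y)^2\le|\Psi(y)-\Psi(y_0)|\,\mathcal I$. The quantity $E[(1-y^2)_+|\Psi(y)-s|]$ is even and convex in $s$, and equals $2\varphi(1)s$ for $s\ge\Psi(1)$. With $a_0=\max(1,|y_0|)$ and $\psi(-s)\le s^2/2$ for $s\ge0$, we get

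$$
N_-\le\varphi(1)\Psi(a_0)\,\mathcal I=\Big(e^{-1/2}\int_0^{a_0}e^{y^2/2}dy\Big)\mathcal I .
$$

The factor in parentheses is less than $0.73$ for $a_0=1$, and less than $0.93$ for $a_0\le a$.

If $h\ge0$ somewhere on $[-1,1]$, we take $a_0=1$ and obtain $N_++N_-\le0.98\,\mathcal I$. Otherwise $N_+=0$ and $N_-\le0.93\,\mathcal I$. Thus (A4) holds in this case.

*(ii) Suppose that $h<0$ on $[-a,a]$.* Put $k=h_+$, $u=h_-$, $\mathcal I_+=Ek'^2$ and $\mathcal I_-=Eu'^2$. Then $D=D_++D_-$, where

$$
D_+=\mathcal I_++E(y^2-1)\psi(k),\qquad D_-=\mathcal I_-+E(y^2-1)\psi(-u).
$$

Since $k$ vanishes on $[-a,a]$, we have $D_+\ge\mathcal I_++0.4\,E\psi(k)$. Integration by parts, the Cauchy–Schwarz inequality and $1-\Phi(y)\le\varphi(y)/y$ give

$$
(Ek)^2\le2\mathcal I_+\int_a^\infty\frac{(1-\Phi)^2}\varphi\le\frac{2(1-\Phi(a))}{a^2}\,\mathcal I_+\le\frac{\mathcal I_+}4 .
$$

As $\tau=E\psi(k)+Ek<1$,

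$$
\tau^2\le E\psi(k)+\tfrac\tau2\sqrt{\mathcal I_+}\le E\psi(k)+2.5\,\mathcal I_++\tfrac{\tau^2}{40}\le2.5\,D_++\tfrac{\tau^2}{40}.
$$

Therefore $D_+\ge0.39\,\tau^2$.

Next put $w=Ee^{-u}=1-\tau$ and $\Xi=w\,\psi(-u-\log w)\ge0$. Then $\psi(-u)-\Xi-\tau u$ is constant. With $R=E(y^2-1)u$, it follows that

$$
D_-\ge\mathcal I_--E\Xi-\tau|R| .
$$

For $s\in[0,1]$, let $\operatorname{Var}_s$ be the variance under the density proportional to $\varphi e^{-su}$. Since $u\ge0$, we have $\operatorname{Var}_su\le\operatorname{Var}(u)/w$. Taylor's formula for $s\mapsto\log Ee^{-su}$ then gives

$$
E\Xi=w(Eu+\log w)=w\int_0^1(1-s)\operatorname{Var}_s(u)\,ds\le\tfrac12\operatorname{Var}u .
$$

If $u_j$ are the coefficients of $u$ in the orthonormal Hermite basis, then $\mathcal I_-=\sum ju_j^2$ and $R=\sqrt2\,u_2$. Hence $R^2\le\mathcal I_-$ and $\operatorname{Var}u\le\mathcal I_--R^2/2$. We conclude that

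$$
D_-\ge\frac{\mathcal I_-}2+\frac{R^2}4-\tau|R|\ge\frac{\mathcal I_-}{20}+0.7R^2-\tau|R|\ge\frac{\mathcal I_-}{20}-\frac{\tau^2}{2.8}.
$$

Since $\tau^2/2.8\le0.92\,D_+$ and $D_+\ge\mathcal I_+$, we obtain $D\ge\mathcal I/20$. This completes the proof of (A4).

*The Hellinger term.* As $H^2\le2$, we may suppose that $D\le1$. Then $\mathcal I\le50$, and $r=Eyh'$ satisfies $|r|<8$. Put $\alpha=e^{Eh}\le1$. Substituting $e^h=\alpha(1+g+\psi(g))$ gives

$$
1-\alpha=\alpha E\psi(g),\qquad D-\mathcal I=\alpha E(y^2-1-r)\psi(g).
$$

Consequently

$$
1-\alpha\le D+E\big[(2+r-y^2)_+\psi(g)\big]\le D+10\,E\big[\psi(g);\,y^2\le10\big].
$$

By (A3), $|g|\le C\sqrt{\mathcal I}\le C$ on $\{y^2\le10\}$. The last term is therefore at most $C\mathcal I\le CD$. Finally, Jensen's inequality gives $H^2(\varphi,q)=2-2Ee^{h/2}\le2(1-\sqrt\alpha)\le CD$. ∎

### A.5 *Proof of Theorem 6.1*

The prior is a random code near its soft-covering threshold [25]. It imitates the true law up to sample size $N$ and stops doing so shortly afterwards.

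*Construction.* Put

$$
\rho^2=\frac1{10\log N},\qquad s^2=1-\rho^2,\qquad \beta=-\log s\in[\rho^2/2,\rho^2],\qquad \delta=A_0\sqrt{\frac L{N\rho^2}},
$$

where $A_0$ is a large constant. Once $A_0$ is fixed, take the constant $C$ of the theorem large enough that $\delta\le1/4$ and $\delta N\rho^2\ge L\ge4\log N$. Let

$$
M=\lceil e^{(1+\delta)N\beta}\rceil,\qquad N'=\lceil(1+3\delta)N\rceil\le2N .
$$

Divide $[0,1]$ into $N^4$ equal cells. Draw $M$ independent step functions whose values on the cells are independent, with law $N(0,\rho^2)$ conditioned on $[-1,1]$. The prior gives mass $e^{-L}$ to $f_0=0$ and spreads the rest uniformly over these functions. Correspondingly, $m=e^{-L}m_0+(1-e^{-L})m_1$.

Let $\ell_n=\log(p_0/m)$ at sample size $n\le2N$. By (3), $\ell_n\le L+O(\log N)$ surely, which gives $K_{2N}\le2L$. Since $E(m/p_0)=1$, we also have $E(\ell_n)_-\le1$.

Below, probabilities include the draw of the code. With probability $1-o(1)$ the design points lie in distinct cells, and we condition on such a design. The vector $\xi$ of values of one codeword then has the law $N(0,\rho^2I_n)$ conditioned on an event of probability $1-o(1)$.

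Let $Q_\sigma$ be the law under which $\xi\sim N(0,\rho^2I_n)$ and $y=\xi+\sigma u$, with $u$ an independent standard normal vector. Under $Q_s$, the vector $y$ has density $p_0$. Define

$$
\iota(\xi,y)=\log\frac{N(y|\xi,s^2I_n)}{p_0(y)}=n\beta+\sum_{i=1}^n\Big(\frac{y_i^2}2-\frac{(y_i-\xi_i)^2}{2s^2}\Big),
$$

and let $\iota_k$ be its value for the $k$th codeword.

*(i) Sample size $N$.* Under $Q_s$, the variable $\iota$ has mean $N\beta$ and variance $N\rho^2$. Put $l=\log M-\delta N\rho^2/4\ge N\beta+\delta N\rho^2/4$. Chebyshev's inequality gives $Q_s(\iota>l)\le16/(A_0^2L)=o(1)$.

Given $y$, the variables $e^{\iota_k}\mathbf 1\{\iota_k\le l\}$ are i.i.d. Their mean is at most $2$, and at least $Q_s(\iota\le l,\ \|\xi\|_\infty\le1\,|\,y)$. It therefore exceeds $1/2$ with probability $1-o(1)$. The conditional variance of their average is at most $2e^l/M=o(1)$. Hence $M^{-1}\sum_ke^{\iota_k}\ge1/4$ with probability $1-o(1)$.

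By (3) with variance $s^2$, we then have $m\ge cp_0/N$. It follows that

$$
E\ell_N\le O(\log N)+o(L). \tag{A5}
$$

*(ii) Sample size $n=N'$.* By Markov's inequality, with probability $1-o(1)$ we have $m_0\le Np_0$ and

$$
\max_k\iota_k\le\log(MN)\le n\beta-\delta N\rho^2/2 .
$$

With probability $1-o(1)$ we also have $\|y\|^2\le n(1+\delta/100)$. Let $\mathcal E$ be the set of pairs $(\xi,y)$ satisfying this last inequality and $\iota\le n\beta-\delta N\rho^2/2$. On the intersection of the above events, every codeword satisfies $(\xi,y)\in\mathcal E$. The expectation of $m_1/p_0$ restricted to that intersection is therefore at most $2\sup_\sigma Q_\sigma(\mathcal E)$.

If $\sigma^2\ge s^2+\delta/10$, the $y_i$ have variance at least $1+\delta/10$ under $Q_\sigma$. The chi-square bound gives $Q_\sigma(\mathcal E)\le e^{-cN\delta^2}$.

If $\sigma^2<s^2+\delta/10$, the mean of $\iota$ under $Q_\sigma$ is

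$$
n\beta+\frac{n\rho^2}2\Big(1-\frac{\sigma^2}{s^2}\Big)\ge n\beta-\frac{\delta N\rho^2}5 .
$$

Each summand of $\iota$ is a quadratic form in two independent standard normal variables, with coefficients $O(\rho)$. Bernstein's inequality gives $Q_\sigma(\mathcal E)\le e^{-c\delta^2N\rho^2}=e^{-cA_0^2L}$.

For $A_0$ large, both bounds are at most $e^{-2L}$. By Markov's inequality, $m_1\le e^{-L}p_0$ with probability $1-o(1)$, and then $m\le2Ne^{-L}p_0$. Hence

$$
E\ell_{N'}\ge(1-o(1))(L-\log2N)-1. \tag{A6}
$$

*Conclusion.* For $C$ large, (A5) and (A6) show that some realization of the code has $K_{N'}-K_N\ge L/2$. This difference is the sum of the risks $E_0(U^*-U_n)$ over $N\le n<N'$. There are at most $4\delta N$ terms, so one of them is at least

$$
\frac L{8\delta N}=\frac\rho{8A_0}\sqrt{\frac LN}=c\sqrt{\frac L{N\log N}}.\qquad ∎
$$
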